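# Setting Confident Examples Aside: The Black-Box Cost of Label Noise for Convex Linear Classifiers on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank Pruning handles noisy labels with a constant number of black-box fits. Its guarantee assumes that the first fit already ranks every positive example above every negative one. We ask how many fits are needed if we assume instead that the learner would succeed on clean labels.

We study linear learners with a convex loss and penalty, on separable data whose margins lie in $[1,B]$. Accuracy, noise rates and class balance are fixed, and the sample is polynomially large. A *wrapper* sees labels and fitted scores, but not features, and may prune, relabel and apply bounded weights. In the worst case over data and penalties, logistic regression needs $\Theta(\log B)$ fits. A loss that grows like $|t|^p$, with $1<p\le2$, needs $\Theta(B^{1-1/p})$ fits, so the squared hinge needs $\Theta(\sqrt B)$.

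With fewer fits, every randomized wrapper has error near $1/2$, at any fixed positive noise rate. The tight lower bounds use an order-constrained lasso without an intercept. They extend, with a loss of $\log\log B$ or $\log B$ respectively, to the plain lasso, and to ridge when scores are rounded. The matching algorithm repeatedly sets the confident examples aside and refits on the others.

## 1 Introduction

Suppose an editor has a pile of carelessly labeled photographs and an assistant who can learn from any selection of them. The editor never sees the photographs. She hands over a selection, reads the assistant's scores, and chooses another selection. She knows that one lesson would be enough if the labels were right. How many lessons does she need when some are flipped at random?

Rank Pruning (Northcutt, Wu and Chuang, 2017) uses two rounds. It obtains cross-validated scores, removes the examples whose scores most contradict their labels, and fits again. Theorem 5 of that paper shows that the second fit has the clean risk, provided that the noise rates are known exactly and the first scores *range separate* the two true classes. This assumption concerns a model trained on noisy labels, and it already supplies a perfect ranking. We show how far the guarantee can be extended without it.

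The answer depends on how steeply the loss punishes a large mistake. Mislabeled examples with large margins hold the fit back, and removing one group of them can uncover the next. Such groups can delay a wrapper for logarithmically many rounds under the logistic loss, and for polynomially many under the squared hinge.

### 1.1 Related Work

#### 1.1.1 Wrappers for noisy labels

Many methods modify the training set and leave the learner alone. They include class weighting (Natarajan et al., 2013), importance weighting (Liu and Tao, 2016), iterative trimming (Shen and Sanghavi, 2019) and confident learning (Northcutt, Jiang and Chuang, 2021). Cui and Lu (2026) analyze refitting and pruning on Gaussian mixtures. We know of no earlier lower bound that covers all such procedures.

#### 1.1.2 Convex losses and random noise

The closest result is that of Long and Servedio (2010). For every convex potential, they give separable data on which one fit to randomly flipped labels does no better than chance. Mansour, Nock and Williamson (2022) extend this to asymmetric proper losses and show that richer models repair the example. Freund (2009) observes that the logistic loss is less sensitive to noise than the exponential loss. We replace one fit by an arbitrary adaptive sequence of fits and quantify the effect of the loss.

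Noise-tolerant boosting (Kalai and Servedio, 2005) has guarantees polynomial in the inverse advantage of the weak learner. Algorithms that read the features learn noisy halfspaces in polynomial time (Blum et al., 1998), so our lower bounds concern black-box access only. Black-box lower bounds for other tasks, such as those of Karbasi and Larsen (2024) and Okoroafor (2026), use oracles built for the proof. Ours use exact minimizers of standard objectives.

We borrow several ideas:

- Large-margin examples as obstacles come from Long and Servedio (2010).
- Chains that reveal one coordinate at a time are standard in optimization (Nesterov, 2004).
- Setting aside points with large scores appears in Blum et al. (1998) and Diakonikolas et al. (2019).
- Our count of such steps resembles width reduction (Christiano et al., 2011).
- Our outer loop is level-set boosting (Globus-Harris et al., 2023).

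### 1.2 Contributions

In the model of Section 2, we:

- Construct data on which one clean fit succeeds and every wrapper with too few rounds fails, even if it runs many fits per round (Theorem 2).
- Give a wrapper that estimates both noise rates and learns the clean labels with a matching number of fits, for any convex penalty that admits the clean solution (Theorem 4).
- Show that two common losses can need exponentially different numbers of fits on the same data (Corollary 5).

| Loss | Fits that suffice | Rounds needed: ordered lasso | Rounds needed: lasso, or ridge with rounded scores |
|---|---|---|---|
| Logistic | $O(\log B)$ | $\Omega(\log B)$ | $\Omega(\log B/\log\log B)$ |
| Growth $p\in(1,2]$ | $O(B^{1-1/p})$ | $\Omega(B^{1-1/p})$ | $\Omega(B^{1-1/p}/\log B)$ |

## 2 Framing the Refitting Problem

Examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$, are i.i.d. The observed label $s_i$ is $y_i$ flipped independently, with probability $\rho_1$ if $y_i=1$ and $\rho_0$ if $y_i=-1$. Error is measured against the true label of a fresh example.

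**Learner.** Given weights $w_i^+,w_i^-\in[0,1]$, one *fit* returns $f(x)=\theta\cdot x$, where $\theta$ minimizes
$$\frac1n\sum_i\big[w_i^+\ell(\theta\cdot x_i)+w_i^-\ell(-\theta\cdot x_i)\big]+\mathrm{pen}(\theta).\tag{1}$$
The penalty is closed and convex, takes values in $[0,\infty]$, and vanishes at $0$. We assume that minimizers exist and take the one of least Euclidean norm. Three penalties have names:

- The *lasso* is $\lambda\|\theta\|_1$.
- *Ridge* is $\lambda\|\theta\|_2^2$.
- The *ordered lasso* is the lasso restricted to $\theta_1\ge\dots\ge\theta_d\ge0$ (cf. Tibshirani and Suo, 2016).

**Wrapper.** A wrapper is a randomized procedure that sees $s_1,\dots,s_n$. In each *round* it submits weights for one or more fits and receives their scores on all training examples. It labels a new example from this history and the fitted scores of that example. Its own computation is unrestricted.

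Pruning, cross-validation, relabeling and soft labels are all choices of weights. Weights in $[0,W]$ are covered by dividing the penalty by $W$. Rank Pruning is a two-round wrapper.

**Growth Condition.** The loss $\ell\ge0$ is convex and continuously differentiable, with $\ell'(0)=-1$ and $\ell(t)\to0$ as $t\to\infty$. Put $\psi=1+\ell'$ and $\varphi(t)=\min(t,t^{p-1})$. The loss has *growth* $p\in[1,2]$ if, for some $\Gamma\ge1$ and all $t\ge0$,
$$\Gamma^{-1}\min(t,1)\le\psi(t)\le\Gamma\min(t,1),\qquad \Gamma^{-1}\varphi(t)\le-\psi(-t)\le\Gamma\varphi(t).\tag{2}$$
The logistic loss $2\log(1+e^{-t})$ has growth $1$. For $p>1$, the loss $(1-t)_+^p/p$ has growth $p$. Define
$$k_1(B)=\log B,\qquad k_p(B)=B^{1-1/p}\quad(p>1).$$

**Clean Condition $(B,R)$.** Some $f^*(x)=\theta^*\cdot x$ satisfies
$$1\le yf^*(x)\le B\ \text{ almost surely},\qquad \mathrm{pen}(R\theta^*)\le1.$$
For large $R$, the vector $\sqrt R\,\theta^*$ makes the objective on clean labels small. Data in the unit ball with margin $\gamma$ satisfy the first requirement with $B=1/\gamma$.

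Our goal is the number of fits needed under these two conditions, as a function of $B$.

## 3 A Lower Bound for Every Wrapper

We first describe the data and then show that each round exposes little of it. All proofs are in the Appendix.

### 3.1 The Chain

Fix $\rho,\delta\in(0,1/2)$ and set $\rho_0=\rho_1=\rho$. To generate an example, draw a type $X$ and an independent uniform sign $y$, and put $x=yv_X$. There are *links* $U_1,\dots,U_d$ and *brakes* $Q_1,\dots,Q_{d-1}$. The index of a type is its *level*. With $e_{d+1}=0$, set
$$v_{U_j}=\sigma_j(e_j-e_{j+1}),\quad P(U_j)=\frac{\mu_j}{\sigma_j},\qquad v_{Q_j}=H(\chi e_j+e_{j+1}),\quad P(Q_j)=\frac{\nu_j}{H}.$$
We put $\nu_d=0$ and impose
$$\mu_{j-1}=\mu_j+\nu_{j-1}+\chi\nu_j\qquad(2\le j\le d).\tag{3}$$
Thus every feature except the first is uncorrelated with the label.

**Parameters for growth $p>1$.** Take $\chi=1$ for the ordered lasso and $\chi=0$ otherwise. For $j<d$, let $\sigma_j=1$ and $\nu_j=\delta/(4d^2)$. Let $\mu_d=\delta/(4d)$, so that (3) gives $\mu_j\le3d\nu_j$ for $j<d$. Put $H=(3d\Gamma^2/\rho)^{1/(p-1)}$, and let $d$ be the largest integer with $10dH/\delta\le B$.

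**Parameters for the logistic loss.** Take $\chi=0$, $d=\lfloor\frac13\log_2B\rfloor$, $H=2^d$ and $\mu_j=\delta2^{-j}/(4d)$. For $j<d$, let $\sigma_j=2^{-j}$ and $\nu_j=\mu_j/2$.

In both cases $d=\Theta(k_p(B))$, and the types below level $d$ have total probability at most $\delta$. Choose $\sigma_d\in[\mu_d,1]$ so that $U_d$ has the remaining probability.

The vector $\theta^*_j=\sum_{i\ge j}1/\sigma_i$ has margin $1$ on every link, and margin between $1$ and $2H\theta_1^*$ on every brake. In the two cases, $\theta_1^*\le5d/\delta$ and $\theta_1^*\le5d2^d/\delta$ respectively. Since $H\ge d$, for large $B$ we have
$$1\le yf^*(x)\le B,\qquad\|\theta^*\|_1\le B.\tag{4}$$

Almost all examples have type $U_d$ and depend only on the last coordinate. Link $j$ pulls $\theta_{j+1}$ toward $\theta_j$, while the mislabeled examples in brake $j$ resist. A wrapper can remove a brake only after some fit has distinguished it from $U_d$.

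### 3.2 What One Round Reveals

For given weights, let $A_X$ be $1/n$ times the total weight placed on the true labels of examples of type $X$. Define $A'_X$ likewise for the opposite labels.

Call the weights *$J$-blind* if there are $A,A'\ge0$, with $A+A'\le4$ and $\min(A,A')\ge\rho(A+A')$, such that every type $X$ above level $J$ satisfies
$$|A_X-P(X)A|\le n^{-1/8},\qquad|A'_X-P(X)A'|\le n^{-1/8}.$$

For the rest of this section, $\ell$ is the logistic loss or has growth $p\in(1,2]$. Fix $L\ge5$ and use one of the three named penalties with $B^{-L}\le\lambda\le B^{-5}$. Constants may depend on $\ell,\rho,\delta,L$. We assume that $B$ is large and that $n\ge B^C$ for a large constant $C$. Let $\tau=B^{-L}/(5H)$ for ridge, and $\tau=0$ otherwise.

**Lemma 1.** *If the weights are $J$-blind, every minimizer of (1) has $|\theta_j|\le\tau$ for all $j>J+D$. Here $D=O(1)$ for the ordered lasso. For the lasso and ridge, $D=O(\log\log B)$ under the logistic loss, and $D=O(\log B)$ when $p>1$.*

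**Theorem 2.** *In this setting, suppose that ridge scores are rounded to the nearest multiple of $B^{-L}$. Scores under the other two penalties are exact. Then:*

1. *The chain satisfies the Clean Condition $(B,B)$, and one unweighted fit to the true labels has expected error $o(1)$ as $B\to\infty$.*
2. *On noisy labels, every wrapper that uses fewer than $d/D$ rounds, with at most $\sqrt n$ fits per round, has expected error at least $1/2-\delta$.*

Since $d=\Theta(k_p(B))$, this gives the lower bounds in the table. The wrapper may know the distribution and the noise rate. As $L$ is arbitrary, it may also use weights as large as any fixed power of $B$.

## 4 Peeling

We now give a matching wrapper. It knows $\ell$, $B$, a target accuracy $\varepsilon$ and the balance parameter $\kappa$ of Theorem 4. It does not know the noise rates.

### 4.1 The Algorithm

Write $\langle\cdot\rangle$ for an average over the training set, and $\omega(S)=\langle1_S\rangle$. Write $[t]$ for $t$ clipped to $[-K,K]$. The target is $g^*(x)=E[s\mid x]$, which takes the values $g_-=2\rho_0-1$ and $g_+=1-2\rho_1$.

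The constants $a,K,\eta,\zeta,c_1,N,\xi,R$ depend only on $\ell,\varepsilon,\kappa$ and are fixed in Appendix A.3. We take $T=\lceil Ck_p(B)\rceil$ for a large constant $C$.

> **Algorithm 1: Peeling**
>
> **Part 1. Estimate $g^*$.** Start with a partition that has one cell, and repeat:
>
> (1.1) On each cell, let $g$ be the mean observed label, or $0$ if the cell has no examples. Set $u=0$.
>
> (1.2) For each cell $S$ that has examples and $|g|\le1-2a$, set $S_1=S$. For $t=1,\dots,T$:
> - Fit $f_t$ with weight $|s_i-g(x_i)-u(x_i)|/2$ on the observed label of each $x_i\in S_t$. All other weights are zero.
> - Set $u\leftarrow u+\eta1_{S_t}[f_t]$.
> - Set $S_{t+1}=\{x\in S_t:|f_t(x)|\le\zeta,\ |u(x)|\le a\}$.
>
> (1.3) Clip $g+u/2$ to $[-1,1]$. Form a new partition by binning this value into $N$ equal intervals. Let $g'$ be the mean observed label on the new cells.
>
> (1.4) If $\langle(s-g')^2\rangle>\langle(s-g)^2\rangle-8/N$, stop and keep $g$. Otherwise adopt the new partition.
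>
> **Part 2. Estimate the noise rates and classify.** Let $\hat g_-$ and $\hat g_+$ be the $\kappa/2$ and $1-\kappa/2$ quantiles of $g$ on the training set. Output $\hat\rho_0=(1+\hat g_-)/2$, $\hat\rho_1=(1-\hat g_+)/2$, and the classifier $\mathrm{sign}(2g-\hat g_--\hat g_+)$.

### 4.2 Guarantees

Call a cell *mixed* if its mean observed label lies in $[g_-+2a,\,g_+-2a]$.

**Lemma 3.** *Assume growth $p$ and the Clean Condition $(B,R)$. On every cell $S$, replacing $g$ by $g+u/2$ does not increase $\langle1_S(s-g)^2\rangle$. The decrease is at least $c_1\omega(S)$ if $S$ is mixed, $\omega(S)\ge a/N$, and $|\langle1_{S_t}(s-g^*)f^*\rangle|\le\xi$ for all $t$.*

**Theorem 4.** *Let $\ell$ have growth $p\in[1,2]$, and let $\varepsilon,\kappa\in(0,1/2]$. There are constants $C,R$, depending only on $\ell,\varepsilon,\kappa$, for which the following holds. Suppose that:*

- *the Clean Condition $(B,R)$ holds, with $B\ge2$;*
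- *each true class has probability at least $\kappa$, and $1-\rho_0-\rho_1\ge\kappa$;*
- *$n\ge Cd^2B^3$.*

*Then Peeling uses at most $Ck_p(B)$ fits. With probability at least $1-\varepsilon$, its classification error, $E|g-g^*|$, $|\hat\rho_0-\rho_0|$ and $|\hat\rho_1-\rho_1|$ are all at most $\varepsilon$.*

For large $B$ and $n$, the chain meets these hypotheses whenever $\kappa\le1-2\rho$. Theorems 2 and 4 therefore give the following.

**Corollary 5.** *Fix $\varepsilon<1/4$ and $\kappa\le1/2$. In the worst case over the data and penalties allowed by Theorem 4, the number of fits needed for error $\varepsilon$ with probability $1-\varepsilon$ is $\Theta(\log B)$ for the logistic loss, and $\Theta(B^{1-1/p})$ for growth $p\in(1,2]$. On the chain for $p=2$ with the ordered lasso, the squared hinge needs $\Omega(\sqrt B)$ fits, while $O(\log B)$ logistic fits suffice.*

### 4.3 Peeling: A Simple Summary

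In a mixed cell, the residual labels pull the fit toward $f^*$ with a force proportional to the total clean margin of the remaining examples. At the optimum, examples with large fitted scores must cancel that force.

Under the logistic loss, each example exerts a bounded force per unit of margin. The confident examples therefore hold a constant fraction of the total margin, and setting them aside shrinks that total geometrically. Under a steeper loss, a few examples can exert all of the force, so the total shrinks more slowly.

## 5 Discussion

Range separability is essential to the constant number of fits in Rank Pruning. If we assume only that the learner succeeds on clean labels, no wrapper in our model keeps that number constant. For logistic regression, logarithmically many fits are enough to produce approximately the "ideal" probability estimate from which Northcutt, Wu and Chuang start.

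The results have limits. They concern separable data, and the lower bounds use linear scores without an intercept. They do not cover the plain hinge or non-convex learners. Peeling outputs a combination of fits, whereas Rank Pruning outputs one model. We have not optimized its sample size or its dependence on $\varepsilon$, and we have not tested it empirically. The case of ridge with exact scores remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $\Lambda_X(t)=A_X\ell(t)+A'_X\ell(-t)$, so that (1) equals $\sum_X\Lambda_X(\theta\cdot v_X)+\mathrm{pen}(\theta)$. Put $w=A+A'$ and
$$\Lambda(t)=A\ell(t)+A'\ell(-t),\qquad G(t)=\Lambda'(t)-\Lambda'(0)=A\psi(t)-A'\psi(-t).$$
The function $G$ is nondecreasing, and (2) gives
$$\rho w\varphi(t)/\Gamma\le G(t)\le\Gamma w\varphi(t)\qquad(t\ge0).\tag{5}$$

Let $\theta$ be a minimizer, with margins $t_j=\theta\cdot v_{U_j}$ and $b_j=\theta\cdot v_{Q_j}$. Comparison with $0$ gives $\mathrm{pen}(\theta)\le2\ell(0)$. Hence $\|\theta\|_\infty\le B^{L+1}$, and every margin is at most $B^{L+2}$ in absolute value.

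Let $m$ be the last index with $|\theta_m|>\tau$. We may assume that $m$ exists and that $m\ge J+2$. We may also assume $\theta_m>0$. This is automatic for the ordered lasso. For the other penalties, negate $\theta$ and exchange the primed and unprimed weights if necessary. It follows that $t_m>0$.

**Optimality conditions.** When $\theta_j>\tau$, the derivative of the penalty in coordinate $j$ is at least $\lambda_0$, where $\lambda_0=2\lambda\tau$ for ridge and $\lambda_0=\lambda$ otherwise. In all cases $\lambda_0\ge B^{-2L-2}$.

The ordered lasso has the linear constraints $t_j\ge0$. Let $\alpha_j\ge0$ be their multipliers, so that $\alpha_jt_j=0$. For the other penalties set $\alpha_j=0$. With $F_j=\Lambda'_{U_j}(t_j)-\alpha_j$, every $j$ with $\theta_j>\tau$ satisfies
$$\sigma_{j-1}F_{j-1}\ge\sigma_jF_j+H\Lambda'_{Q_{j-1}}(b_{j-1})+\chi H\Lambda'_{Q_j}(b_j)+\lambda_0.\tag{6}$$
Terms for nonexistent types are zero.

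Above level $J$, replacing $\Lambda'_X$ by $P(X)\Lambda'$ changes a term of (6) by at most $2Hn^{-1/8}(1+\Gamma B^{L+2})\le\lambda_0/8$. So if $j\ge J+2$, $\theta_j>\tau$ and $t_j>0$, then
$$\mu_{j-1}\Lambda'(t_{j-1})\ge\mu_j\Lambda'(t_j)+\nu_{j-1}\Lambda'(b_{j-1})+\chi\nu_j\Lambda'(b_j)+\lambda_0/2.\tag{7}$$
By (3), inequality (7) also holds with $G$ in place of $\Lambda'$.

Suppose $\chi=0$. Then $b_{j-1}=H\theta_j>0$, so (7) gives $G(t_{j-1})\ge\lambda_0/2$. Using (5) and inducting downward from $m$, we find that (7) holds for all $J+2\le j\le m$, and that
$$t_{j-1}\ge\lambda_0/(8\Gamma),\qquad\theta_{j-1}>\theta_j.\tag{8}$$

**Growth $p>1$.** We have $\varphi(Ht)\ge H^{p-1}\varphi(t)$. By (5) and the choice of $H$,
$$\nu_jG(Ht)\ge\mu_jG(t)\qquad(t\ge0,\ j<d).\tag{9}$$

For the ordered lasso, $\chi=1$ and all coordinates are nonnegative. Thus $t_{m-1}\le\theta_{m-1}$ and $b_{m-1}\ge H\theta_{m-1}$. At $j=m$, inequality (7) gives
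$$\mu_{m-1}G(\theta_{m-1})\ge\nu_{m-1}G(H\theta_{m-1})+\lambda_0/2,$$
which contradicts (9). So $D=1$ suffices.

For the lasso and ridge, (7) and (9) give $G(t_{j-1})>G(\theta_j)$. Hence $\theta_{j-1}>2\theta_j$ for $J+2\le j\le m$. With (8),
$$2^{m-J-2}\lambda_0/(8\Gamma)\le\theta_{J+1}\le B^{L+1},$$
so $m-J=O(\log B)$.

**Logistic loss.** Let $Z=1$ for the ordered lasso, and $Z=\log(8H/\lambda_0)=O(\log B)$ otherwise. We show that $m-J\le C+\log_2Z$ for a large constant $C$. Suppose not. For $j<m$ put $z_j=\sigma_j\theta_j$, so that
$$z_{j-1}=t_{j-1}+2z_j.\tag{10}$$
We move down from level $m-1$ in three steps. The first two stay above level $J$.

*Step 1: $z_j$ reaches a constant.* Let $\beta=\rho/(2\Gamma^2)$. By (8), $z_{m-1}\ge B^{-2L-3}$. By (5) and (7),
$$z_{j-1}\ge t_{j-1}\ge\beta\min(Hz_j,1).$$
Since $\beta H\ge B^{1/4}$, we have $z_j\ge\beta$ after $O(1)$ levels. By (10), $z_j$ then at least doubles at each level.

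*Step 2: the derivative on a link becomes nonnegative.* Now $H\theta_j\ge H\beta$, so $\Lambda'(H\theta_j)\ge A'-2Ae^{-H\beta}\ge\rho w/2$. Inequality (7) becomes
$$\Lambda'(t_{j-1})\ge\tfrac12\Lambda'(t_j)+\frac{\rho w}4+\frac{\lambda_0}{2\mu_{j-1}}.$$
We start from $\Lambda'(t_j)\ge\Lambda'(0)\ge-w$. After $\lceil\log_2(4/\rho)\rceil$ or more levels, $\mu_j\Lambda'(t_j)\ge\lambda_0/2$. As $t_j>0$ forces $\alpha_j=0$, this implies $F_j\ge0$. So some $j$ with $J<j<m$ satisfies
$$z_j\ge Z,\qquad F_j\ge0.\tag{11}$$

*Step 3: property (11) descends for arbitrary weights.* Suppose (11) holds at $j$. Then $\theta_j\ge Z>\tau$ and
$$H\Lambda'_{Q_{j-1}}(H\theta_j)\ge-2He^{-HZ}\ge-\lambda_0/4.$$
The right side of (6) therefore exceeds $\lambda_0/2$. This forces $j>1$ and $F_{j-1}>\lambda_0/2$.

For the ordered lasso, $t_{j-1}\ge0$. For the other penalties, $\lambda_0/2<F_{j-1}\le|\ell'(-t_{j-1})|\le2e^{t_{j-1}}$, so $t_{j-1}\ge-Z$. In both cases (10) gives $z_{j-1}\ge Z$.

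Thus (11) holds at $j-1$. Repeating the step reaches $j=1$, where (11) is impossible. ∎

### A.2 Proof of Theorem 2

**Clean labels.** The vector $\theta^*$ is positive and decreasing, so (4) gives $\mathrm{pen}(B\theta^*)\le\lambda B^4\le1/B$. The minimum of the clean objective is therefore at most $\ell(B)+1/B=o(1)$.

By convexity, $\ell(t)\ge\ell(0)-t$, and $\ell(0)>0$. So only an $o(1)$ fraction of training examples has fitted margin at most $\ell(0)/2$. Margins depend only on type. With probability $1-o(1)$, all $2d-1$ type frequencies are within $n^{-1/8}$ of their probabilities. The test error is thus $o(1)$, with or without rounding.

**Views.** For $0\le J<d$, let the *view* $V_J$ consist of:

- the wrapper's randomness and all observed labels;
- the indices, types and true labels of the examples of level at most $J$.

Call the other examples *hidden*. An example is hidden with probability $h\ge1/2$. Given $V_J$, the hidden examples are independent. Each has type $X$ with probability $P(X)/h$ and, independently, has $y_i=s_i$ with probability $1-\rho$.

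Suppose some weights are determined by $V_J$. For a hidden type $X$, the conditional means of $A_X$ and $A'_X$ are $P(X)A$ and $P(X)A'$, where
$$A=\frac1{nh}\sum_{i\text{ hidden}}\big[(1-\rho)w_i^{s_i}+\rho w_i^{-s_i}\big]$$
and $A'$ is obtained by exchanging $\rho$ and $1-\rho$. These satisfy $A+A'\le4$ and $\min(A,A')\ge\rho(A+A')$. By Hoeffding's inequality,
$$P(\text{the weights are not $J$-blind})\le8d\exp(-2n^{3/4}).\tag{12}$$

Let the wrapper use $k<d/D$ rounds.

**The two lassos.** Consider a simulated run in which the fits of round $t$ are restricted to the first $tD$ coordinates. These coordinates vanish on all types above level $tD$. By induction, the weights of round $t$ are determined by $V_{(t-1)D}$, and its scores by $V_{tD}$.

By (12), with probability at least $1-\delta$, all weights in each round $t$ of this run are $((t-1)D)$-blind. On that event, Lemma 1 shows that each restricted problem has the same minimizers as the unrestricted one. The real run therefore equals the simulated run. Since $kD<d$, every fit scores type $U_d$ as zero.

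**Ridge.** A *table* lists a rounded score for each type and each sign $y$. Scores are bounded by $B^{L+2}$, so there are $\exp(O(d\log B))$ tables.

Fix in advance a table for every fit, with the tables of round $t$ equal to zero above level $tD$. Run the wrapper with answers read from these tables. Its weights in round $t$ are again determined by $V_{(t-1)D}$.

There are $\exp(O(\sqrt n\,d^2\log B))$ such sequences of tables. By (12) and $n\ge B^C$, with probability at least $1-\delta$ all weights in all these runs are blind at the corresponding level. By Lemma 1, a real fit with such weights in round $t$ has scores of size at most $2H\tau<B^{-L}/2$ above level $tD$. These round to zero. By induction, the real run is one of the table runs, and every fit scores type $U_d$ as zero.

**Conclusion.** On these events, the true label of a fresh example of type $U_d$ is uniform and independent of everything the wrapper sees. The expected error is at least $(1-\delta)^2/2\ge1/2-\delta$. ∎

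### A.3 Proof of Lemma 3

Let $K=\max(1,2\ell(0))$ and $q=p/(p-1)$. When $p=1$, omit every term $|\psi|^q$ below.

**A pointwise inequality.** There is $c_0>0$, depending only on $\ell$, such that
$$[t]+t\ell'(t)\ge c_0\big([t]^2+|\psi(t)|^q\big)\qquad(t\in\mathbb R).\tag{13}$$
We check three ranges.

- If $|t|\le K$, the left side is $t\psi(t)\ge t^2/(\Gamma K)$. Also $|\psi(t)|^q\le\Gamma^qK^{q-2}t^2$, because $q\ge2$.
- If $t>K$, convexity gives $t\ell'(t)\ge-\ell(0)$. The left side is at least $K/2$, while $|\psi(t)|\le1$.
- If $t<-K$, the left side is at least $|t\psi(t)|\ge K/\Gamma$. By (2), $|\psi(t)|^q\le\Gamma^{1/(p-1)}|t\psi(t)|$.

**Constants.** Fix, in order,
$$a=\tfrac19\min(\varepsilon,\kappa/8)^2,\quad\eta=c_0a,\quad\zeta=\frac a{8\Gamma},\quad c_1=\min\Big(\frac{\eta^2\zeta^2}4,\frac{a^2}8\Big),$$
$$N=\Big\lceil\frac{16}{c_1a}\Big\rceil,\quad\omega_0=\frac aN,\quad\xi=\frac{a\omega_0}{16},\quad R=\frac{2+2\ell(0)}\xi.$$

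**Every fit makes progress.** A skipped cell has $u=0$, and it is either empty or not mixed. Consider any other cell $S$.

Let $r_t=s-g-u$ just before fit $t$. On $S_t$ we have $|g+u|\le1-a$. So $r_t$ has the sign of $s$, and $a\le|r_t|\le2$. If $\theta_t$ is the coefficient vector of $f_t$, optimality gives, for every $f(x)=\theta\cdot x$,
$$\big\langle1_{S_t}r_t\,\ell'(sf_t)(f-f_t)\big\rangle\ge2\,\mathrm{pen}(\theta_t)-2\,\mathrm{pen}(\theta).\tag{14}$$
Taking $\theta=0$ shows that $\langle1_{S_t}|r_t|\,sf_t\,\ell'(sf_t)\rangle\le0$. Applying (13) at $sf_t$ then yields
$$\langle1_{S_t}r_t[f_t]\rangle\ge\eta E_t,\qquad E_t:=\big\langle1_{S_t}\big([f_t]^2+|\psi(sf_t)|^q\big)\big\rangle.$$
The update of $u$ thus lowers $\langle1_Sr_t^2\rangle$ by at least $\eta^2E_t$. Summing over $t$, with $u$ at its final value,
$$\eta^2\sum_tE_t\le\langle1_S(2r_1u-u^2)\rangle\le\langle1_Sr_1^2\rangle\le1.\tag{15}$$
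The decrease obtained from $g+u/2$ is therefore
$$\langle1_S(r_1u-u^2/4)\rangle\ge\tfrac14\langle1_Su^2\rangle+\tfrac12\eta^2\sum_tE_t\ge0.\tag{16}$$
This proves the first claim.

**The confident examples carry the margin.** Now assume the hypotheses of the second claim. Put
$$M_t=\langle1_{S_t}|f^*|\rangle,\qquad C_t=\{x\in S_t:|f_t(x)|>\zeta\}.$$
We show that $M_{T+1}<\omega_0/2$. Suppose instead that $M_t\ge\omega_0/2$ for all $t\le T+1$.

Take $\theta=R\theta^*$ in (14). Since $-z\ell'(z)\le\ell(0)$ for all $z$,
$$-\langle1_{S_t}r_t\ell'(sf_t)f^*\rangle\le(2+2\ell(0))/R=\xi.$$
The cell is mixed, so $(g^*-g-u)f^*\ge a|f^*|$ on $S_t$ just before fit $t$. Hence $\langle1_{S_t}r_tf^*\rangle\ge aM_t-\xi$. Writing $-\ell'=1-\psi$, we obtain
$$aM_t\le2\langle1_{S_t}|\psi(sf_t)f^*|\rangle+2\xi.$$
Here $2\xi\le aM_t/4$. The points outside $C_t$ contribute at most $2\Gamma\zeta M_t=aM_t/4$ to the right side. It follows that
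$$\langle1_{C_t}|\psi(sf_t)f^*|\rangle\ge aM_t/4.\tag{17}$$
Moreover, $\langle1_{C_t}|f^*|\rangle\le M_t-M_{t+1}$, because $C_t$ is set aside.

If $p=1$, then $|\psi|\le\Gamma$, and (17) gives $M_{t+1}\le(1-a/(4\Gamma))M_t$. As $M_1\le B$, this is impossible for $T\ge C\log B$.

If $p>1$, Hölder's inequality and $|f^*|\le B$ turn (17) into
$$aM_t/4\le(M_t-M_{t+1})^{1/p}(BE_t)^{1/q}.$$
By convexity of $M\mapsto M^{1-p}$,
$$M_{t+1}^{1-p}-M_t^{1-p}\ge(p-1)M_t^{-p}(M_t-M_{t+1})\ge(p-1)(a/4)^p(BE_t)^{1-p}.$$
Jensen's inequality and (15) give $\sum_tE_t^{1-p}\ge T^p\eta^{2(p-1)}$. Summing over $t$ yields
$$(\omega_0/2)^{1-p}\ge(p-1)(a/4)^p\eta^{2(p-1)}B^{1-p}T^p,$$
which is impossible for $T\ge CB^{1-1/p}$.

**Conclusion.** Since $|f^*|\ge1$, we have $\omega(S_{T+1})\le M_{T+1}<\omega(S)/2$. A removed point either lies in some $C_t$ or has $|u|>a$, and its value of $u$ does not change after removal. Therefore
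$$\omega(S)/2\le\zeta^{-2}\sum_tE_t+a^{-2}\langle1_Su^2\rangle.$$
By (16), the decrease is at least $c_1\omega(S)$. ∎

### A.4 Proof of Theorem 4

**Number of fits.** The squared error starts at most $1$ and falls by at least $8/N$ in every repetition but the last. The number of fits is at most $k=\lceil1+N/8\rceil NT=O(k_p(B))$.

**Uniform deviations.** We use two standard facts.

- If membership in a family of sets is decided from $m$ real parameters by $t$ arithmetic operations and comparisons, the family has VC dimension $O(mt)$ (Goldberg and Jerrum, 1995).
- For a family of VC dimension $V$ and a fixed bounded function $h$, we have $E\sup_S|\langle1_Sh\rangle-E[1_Sh]|=O(\|h\|_\infty\sqrt{V/n})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

Every cell and every set $S_t$ is determined by at most $k$ coefficient vectors and $O(k)$ cell means and indices. Membership takes $O(kd)$ operations. These sets lie in one fixed family of VC dimension $O(k^2d^2)=O(Bd^2)$.

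Take $h$ to be each of $1_{y=1}$, $1_{y=-1}$, $s-g^*$ and $(s-g^*)f^*$. All are bounded by $2B$, and the last two have conditional mean zero given $x$. By Markov's inequality and $n\ge Cd^2B^3$, all four deviations are at most $\xi$ with probability at least $1-\varepsilon$. Assume this event.

**Few examples end in mixed cells.** Suppose the mixed cells have total empirical mass at least $2a$. Those of mass at least $a/N$ then have total mass at least $a$. By Lemma 3, $g+u/2$ improves the squared error by at least $c_1a\ge16/N$.

Clipping does not increase this error. Rounding to an endpoint of each bin adds at most $8/N$, and cell means do at least as well as endpoints. So the algorithm does not stop. When it does stop, the mixed cells therefore have mass below $2a$.

**The other cells are nearly pure.** Suppose a cell $S$ has mean $g<g_-+2a$. We know that $g^*\ge g_-$ and $|\langle1_S(s-g^*)\rangle|\le\xi$. So both $\langle1_S(g^*-g_-)\rangle$ and $\omega(S)|g-g_-|$ are at most $2a\omega(S)+\xi$. Hence
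$$\langle1_S|g-g^*|\rangle\le4a\omega(S)+2\xi.$$
The case $g>g_+-2a$ is symmetric. Adding the mixed cells gives $\langle|g-g^*|\rangle\le8a+2N\xi$.

On each cell, $|g-g^*|$ is a combination of $1_{y=1}$ and $1_{y=-1}$ with coefficients at most $2$. Passing to the population adds at most $4N\xi$. Both the empirical and the population mean of $|g-g^*|$ are thus at most $9a\le\varepsilon$.

**Noise rates and error.** Put $\varepsilon_0=3\sqrt a=\min(\varepsilon,\kappa/8)$. By Markov's inequality, $|g-g^*|\le\varepsilon_0$ outside a set of mass at most $\varepsilon_0$, under both measures.

Each class has empirical mass at least $\kappa-\xi$. So $|\hat g_\pm-g_\pm|\le\varepsilon_0$, which gives the bounds on $\hat\rho_0$ and $\hat\rho_1$. Finally, $g_+-g_-\ge2\kappa>4\varepsilon_0$. The classifier is therefore correct wherever $|g-g^*|\le\varepsilon_0$, and its error is at most $\varepsilon$. ∎
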